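\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bPhi}{\overline{\Phi}}

\title{Uniform saddlepoint asymptotics and exact convergence rates for the empirical correlation of two AR(1) processes with Gaussian increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
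We study the empirical correlation of $n$ observations of two Gaussian AR(1) processes with coefficient $\alpha$ whose increments have correlation $r$. Let $N=n(1-\alpha^2)/(1+\alpha^2)$. We approximate its density and its tails by explicit formulas, with relative error bounds whose constants do not depend on $\alpha,r\in(-1,1)$. We deduce that, for large $N$, the distance from the scaled empirical correlation to the standard Gaussian law is of exact order $|r|N^{-1/2}+N^{-1}$ in the Kolmogorov, Wasserstein and total variation metrics, and we find the leading constants. For independent processes and fixed $\alpha$ the rate is thus $n^{-1}$, which improves the bounds $n^{-1/2}\sqrt{\ln n}$ and $n^{-1/2}$ of Ernst and Huang. The results include the nearly nonstationary case $|\alpha_n|\to1$, $n(1-|\alpha_n|)\to\infty$. They also give sharp asymptotics for both errors of the correlation test of independence.
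\end{abstract}

\textbf{MSC 2020 Codes} Primary: 60F05, 60F10, 60G15. Secondary: 62E20, 62M10.

\medskip
\textbf{Keywords}: Autoregressive processes; Edgeworth expansion; Kolmogorov distance; near unit root; saddlepoint approximation; Yule's ``nonsense correlation.''

\section{Introduction.}

Yule \cite{Yule} noticed in 1926 that the empirical correlation of two unrelated random walks does not settle near zero as the sample grows. Phillips \cite{Phillips} identified the limit law, Ernst, Shepp and Wyner \cite{ESW} computed its variance, and Pillai \cite{Pillai} recently found its density. Two independent stable AR(1) processes behave differently: their empirical correlation is asymptotically normal, with a variance that goes back to Bartlett \cite{Bartlett}. We determine the accuracy of this normal approximation for all autoregressive coefficients in $(-1,1)$ at once, and we justify a replacement that stays accurate in the tails.

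Consider
\begin{equation}\label{eq:model}
X_j=\alpha X_{j-1}+\xi_j,\qquad Y_j=\alpha Y_{j-1}+\eta_j,\qquad X_0=Y_0=0,
\end{equation}
where $|\alpha|<1$ and the pairs $(\xi_j,\eta_j)$ are i.i.d.\ centered Gaussian vectors with unit variances and correlation $r\in(-1,1)$. For $n\ge3$, with $\bar X,\bar Y$ the sample means, the empirical correlation is
\[
\theta_n:=\frac{\sum_{j=1}^n(X_j-\bar X)(Y_j-\bar Y)}{\sqrt{\sum_{j=1}^n(X_j-\bar X)^2}\sqrt{\sum_{j=1}^n(Y_j-\bar Y)^2}}.
\]
We define the effective sample size $N$ and the scaled empirical correlation $T_n$ by
\[
\delta:=\frac{1-\alpha^2}{1+\alpha^2},\qquad N:=n\delta,\qquad T_n:=\frac{\sqrt N\,(\theta_n-r)}{1-r^2}.
\]

The closest earlier work is that of Ernst and Huang \cite{EH}. For fixed $\alpha$ and $r=0$, they proved that $T_n$ approaches $\mathcal N(0,1)$ at rate $O(n^{-1/2})$ in Wasserstein distance and $O(n^{-1/2}\sqrt{\ln n})$ in Kolmogorov distance. They extended the second bound to fixed $r\ne0$, and they asked what happens when $\alpha=\alpha_n\to1$. For Ornstein--Uhlenbeck processes, normal approximation is studied in \cite{DEsV,DErV} and Cram\'er-type moderate deviations in \cite{ZJW}.

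There is also an older literature. For fixed $\alpha$, general Edgeworth theory for dependent data \cite{GH,Taniguchi} and the symmetry of the null law lead one to expect the rate $n^{-1}$ when $r=0$. That theory gives absolute errors, with constants depending on the process. Following Daniels \cite{Daniels}, McGregor \cite{McG} and McGregor and Bielenstein \cite{McGB} derived approximate densities for the correlation of two independent stationary AR(1) series with fixed coefficients; see \cite{AA} for a numerical study. For $r=0$, the exponential factor in \eqref{eq:intro1} below goes back to these papers. For $\alpha=0$, the density asymptotics are classical \cite{Hotelling}, and sharp large deviations are in \cite{TZ}.

Our contribution is to prove error bounds that are relative, that reach far into the tails, and whose constants are independent of $\alpha$ and $r$. We know of no earlier bound of this kind for $\theta_n$, and of no earlier convergence rate that is sharp in $\alpha$.

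We now describe the results. Section \ref{sec:density} concerns the density $f_n$ of the centered Fisher transform $F_n:=\artanh\theta_n-\artanh r$. For $x\in\RR$, define $\tau=\tau(x)$ by $\sinh\tau=\delta\sinh x$, and put $N_x:=N\cosh\tau/\cosh x$. Theorem \ref{thm:density} gives
\begin{equation}\label{eq:intro1}
f_n(x)=\sqrt{\frac N{2\pi}}\,
\frac{\sqrt{\cosh x+r\sinh x}\,\cosh^{5/2}\tau}{\cosh\frac{x+\tau}2}
\left(\frac{1+\delta}{\cosh\tau+\delta\cosh x}\right)^{n}
\left(1+O\Big(\frac1{N_x}\Big)\right)
\end{equation}
whenever $N_x\ge N_0$. Both $N_0$ and the implied constant are absolute. Since $N_x\ge n\delta^2$, for fixed $\alpha$ the relative error is $O(1/n)$ on the whole line. Since $N_x\ge N/\cosh x$, it is $O(1/N)$ on bounded intervals, however close $|\alpha|$ is to $1$. The proof uses rotation invariance of the scatter matrix, as in \cite{ERZ,Pillai}, and then an exponential change of measure. The main point is that the saddlepoint is explicit and that the single number $N_x$ controls all the error terms of the tilted problem.

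Section \ref{sec:rate} turns to convergence rates. Theorem \ref{thm:rate} shows that, for $d$ the Kolmogorov, Wasserstein or total variation distance and for $N\ge N_0$,
\begin{equation}\label{eq:intro2}
c\left(\frac{|r|}{\sqrt N}+\frac1N\right)\le d\big(T_n,\mathcal N(0,1)\big)\le C\left(\frac{|r|}{\sqrt N}+\frac1N\right)
\end{equation}
with absolute constants $c,C>0$. It also identifies the leading term of each distance. For fixed parameters, the true rate is therefore $n^{-1}$ if $r=0$ and $n^{-1/2}$ if $r\ne0$. Along arbitrary sequences $(\alpha_n,r_n)$, $T_n$ is asymptotically standard normal if and only if $n(1-|\alpha_n|)\to\infty$.

Section \ref{sec:power} gives the analogue of \eqref{eq:intro1} for tail probabilities and applies it to the size and power of the test of independence. As in \cite{EH}, we assume Gaussian increments and a common coefficient throughout. We have not computed the absolute constants in the error terms.

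Notation is collected in Section \ref{sec:prelim}. Three computations needed in Section \ref{sec:density} are carried out in Appendices A, B and C.

\section{Preliminaries.}\label{sec:prelim}

\subsection{Notation.}
We write $\varphi$ and $\bPhi$ for the standard normal density and upper tail, and $H_1=t$, $H_2=t^2-1$, $H_3=t^3-3t$, $H_4=t^4-6t^2+3$ for the Hermite polynomials. The distances $d_{Kol}$ and $d_W$ are the supremum norm and the $L^1$ norm of the difference of two distribution functions, and $d_{TV}$ is the largest difference between the probabilities of a Borel set.

The constants $c,C>0$ and those in $O(\cdot)$ are absolute unless a subscript says otherwise. The letter $N_0$ denotes a large absolute constant, which we enlarge finitely many times. We put $\zeta:=\artanh r$ and
\begin{equation}\label{eq:IA}
I(x):=\ln\frac{\cosh\tau+\delta\cosh x}{1+\delta},\qquad
A(x):=\frac{\sqrt{\cosh x+r\sinh x}\,\cosh^{5/2}\tau}{\cosh\frac{x+\tau}2}.
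\end{equation}
The function $\tau$ is odd and $0<\tau'=\delta\cosh x/\cosh\tau\le1$. Hence $N_x\le N\le n$, and
\begin{equation}\label{eq:Iprime}
I(0)=0,\qquad I'(x)=\tanh\tau=\frac{\delta\sinh x}{\cosh\tau},\qquad nI'(x)\ge N\tanh x\quad(x\ge0).
\end{equation}
We also note that $\cosh x+r\sinh x=\cosh(x+\zeta)/\cosh\zeta$ and $\delta/2\le1-|\alpha|\le\delta$.

To obtain leading constants, we shall need to know that our relative errors are almost constant near $x=0$. For positive functions $u,v$ of $x$, we write $u\simeq v$ if there is a number $e_n=O(1/N)$, depending only on $n$ and $\alpha$, such that
\begin{equation}\label{eq:simeq}
\frac{u(x)}{v(x)}=1+e_n+O\left(\frac{r^2+\tanh^2x}{N_x}+\frac1{N^2}\right)\qquad\text{whenever }N_x\ge N_0.
\end{equation}
This implies $u/v=1+O(1/N_x)$. The relation is transitive and is preserved by products and fixed powers. If $u$ and $v$ do not involve $r$, the term $r^2$ can be dropped.

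\begin{remark}\label{rem:criterion}
Let $x_0$ be a small absolute constant and $\DD:=\{x\in\mathbb C:|x|<2x_0\}$. On $\DD$ the function $\tau$ is holomorphic and $O(|x|)$. To prove $u\simeq v$, it is enough to check the following.
\begin{itemize}
\item[(i)] $u/v=1+O(1/N_x)$ whenever $N_x\ge N_0$.
\item[(ii)] For $N\ge N_0$ and real $|x|\le x_0$, $u/v=\Xi(x)+O(N^{-2})$, where $\Xi$ is even, holomorphic and equal to $1+O(1/N)$ on $\DD$.
\end{itemize}
Indeed, take $e_n=\Xi(0)-1$. Cauchy's estimates give $\Xi(x)=\Xi(0)+O(x^2/N)$ for $|x|\le x_0$, and (i) implies \eqref{eq:simeq} for $|x|>x_0$.
\end{remark}

\subsection{The scatter matrix.}
The inverse covariance matrix $Q$ of $(X_1,\dots,X_n)$ is tridiagonal, with diagonal $(1+\alpha^2,\dots,1+\alpha^2,1)$, off-diagonal entries $-\alpha$, and determinant $1$. Let $\mathsf P:=\Id-\mathbf 1\mathbf 1^\intercal/n$, let $\lambda_1,\dots,\lambda_{n-1}$ be the positive eigenvalues of $\mathsf PQ^{-1}\mathsf P$, and let
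\[
D(s):=\prod_{k=1}^{n-1}(1+s\lambda_k)=\det(Q+s\mathsf P).
\]
In the notation of \cite{EH}, $D(s)=d_n(-ns)$. Let $Z$ be the $2\times2$ matrix of centered sums of squares and products, so that $\theta_n=Z_{12}/\sqrt{Z_{11}Z_{22}}$. Diagonalizing $\mathsf PQ^{-1}\mathsf P$ gives
\begin{equation}\label{eq:Z}
Z\overset d=\Gamma^{1/2}Z^0\,\Gamma^{1/2},\qquad
\Gamma:=\begin{pmatrix}1&r\\r&1\end{pmatrix},\qquad
Z^0:=\sum_{k=1}^{n-1}\lambda_k\begin{pmatrix}U_k^2&U_kV_k\\U_kV_k&V_k^2\end{pmatrix},
\end{equation}
where the $U_k,V_k$ are independent standard normal variables.

\section{The distribution of $\theta_n$.}\label{sec:density}
This section proves \eqref{eq:intro1}. We first estimate the moment generating function of $Z^0$ at the saddlepoint. We then express $f_n$ through a function $G$ of one variable, approximate $G$, and finish with Laplace's method.

\subsection{Estimates at the saddlepoint.}
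Let $\lambda_*:=(1-|\alpha|)^{-2}$ and $\ell(\phi):=(1+\alpha^2-2|\alpha|\cos\phi)^{-1}$. For a function $h$ of $\lambda\in[0,\lambda_*]$, write $\langle h\rangle:=\pi^{-1}\int_0^\pi h(\ell(\phi))\,d\phi$. The first lemma is a Szeg\H o-type estimate, obtained by the usual interlacing argument.

\begin{lemma}\label{lm:sums}
All $\lambda_k$ lie in $(0,\lambda_*]$. If $h:[0,\lambda_*]\to\mathbb C$ is $C^1$ and $h(0)=0$, then
\[
\Big|\sum_kh(\lambda_k)-n\langle h\rangle\Big|\le3\int_0^{\lambda_*}|h'(t)|\,dt.
\]
\end{lemma}
\begin{proof}
With $y_0=0$, we have $y^\intercal Qy=\sum_j(y_j-\alpha y_{j-1})^2\ge(1-|\alpha|)^2|y|^2$, which gives the first claim. Adding $\alpha^2$ to the last diagonal entry of $Q$ produces a Toeplitz matrix whose inverse has eigenvalues $\ell(k\pi/(n+1))$, $1\le k\le n$. As $\ell$ is monotone on $[0,\pi]$, the number of these that exceed $t>0$ is within $1$ of $n\langle1_{(t,\infty)}\rangle$. By interlacing, undoing the rank one perturbation changes the count by at most $1$, and so does compressing to the range of $\mathsf P$. Now integrate against $h'(t)\,dt$.
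\end{proof}

For $s>-1/\lambda_*$, put
\[
\Delta:=(1+\alpha^2+s)^2-4\alpha^2,\qquad\gamma:=\tfrac12\big(1+\alpha^2+s+\sqrt\Delta\big)>|\alpha|.
\]
Then $1+s\ell(\phi)=\gamma\,\big|1-|\alpha|\gamma^{-1}e^{i\phi}\big|^2\big/\big|1-|\alpha|e^{i\phi}\big|^2$. The mean value property, followed by differentiation in $s$, yields
\begin{equation}\label{eq:szego}
\langle\ln(1+s\lambda)\rangle=\ln\gamma,\qquad
\Big\langle\frac\lambda{1+s\lambda}\Big\rangle=\frac1{\sqrt\Delta},\qquad
\Big\langle\frac{\lambda^2}{(1+s\lambda)^2}\Big\rangle=\frac{1+\alpha^2+s}{\Delta^{3/2}}.
\end{equation}
Let $\kappa:=\delta(1-\alpha^2)/2$, so that $\kappa\lambda_*=(1+|\alpha|)^2/(2+2\alpha^2)<1$. Our saddlepoint is the pair $(s(-x),s(x))$, where
\begin{equation}\label{eq:s}
s(x):=\kappa(e^{2x}-1)=(1-\alpha^2)e^x\sinh\tau>-1/\lambda_*,\qquad e^xs(-x)+e^{-x}s(x)=0.
\end{equation}
At $s=s(x)$ we have $\Delta=s^2+(1-\alpha^2)^2e^{2x}$. Regarding $\Delta$ and $\gamma$ as functions of $x$, we get
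\begin{equation}\label{eq:gamma}
\sqrt{\Delta(x)}=(1-\alpha^2)e^x\cosh\tau,\qquad
\gamma(x)=\frac{1+\delta e^{x+\tau}}{1+\delta},\qquad
\gamma(x)\gamma(-x)=e^{2I(x)}.
\end{equation}
The last identity holds because $1+\delta^2+2\delta\cosh(x+\tau)=(\cosh\tau+\delta\cosh x)^2$. Further,
\begin{equation}\label{eq:w}
(1+s(x)\lambda)(1+s(-x)\lambda)=1+w(\lambda)\sinh^2x,\qquad w(\lambda):=4\kappa\lambda(1-\kappa\lambda).
\end{equation}
Here $0\le w\le1$ on $[0,\lambda_*]$, and $w((1\pm\alpha)^{-2})=\delta^2$. With $w_k:=w(\lambda_k)$, define
\begin{align}
M(x)&:=\EE\,e^{-\frac12\left(s(-x)Z^0_{11}+s(x)Z^0_{22}\right)}
=\big(D(s(x))D(s(-x))\big)^{-1/2}=\prod_k(1+w_k\sinh^2x)^{-1/2},\label{eq:M}\\
W(x)&:=\sum_kv_k,\qquad v_k:=\frac{w_k\cosh^2x}{1+w_k\sinh^2x}\in(0,1].\notag
\end{align}
If $\cosh x'=(1+y)\cosh x$ with $y\ge0$, Bernoulli's inequality gives
\begin{equation}\label{eq:ratio}
\frac{M(x')}{M(x)}=\prod_k\big(1+v_k(2y+y^2)\big)^{-1/2}\le(1+y)^{-W(x)}.
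\end{equation}

\begin{lemma}\label{lm:MW}
\textup{(a)} $M(x)\simeq e^{-nI(x)}\cosh^2\tau\big/\cosh\frac{x+\tau}2$.

\textup{(b)} $|W(x)-N^2/N_x|\le6$ for all real $x$, and $W(x)\simeq N^2/N_x$.
\end{lemma}
\begin{proof}
Part (a) is proved in Appendix A and part (b) in Appendix B.
\end{proof}

\subsection{Reduction to one variable.}
Let $n\ge8$. As a function of a symmetric matrix $S$, the characteristic function of $Z^0$ is $\prod_k\det(\Id-2i\lambda_kS)^{-1/2}$. This function and each of its derivatives is bounded by a multiple of $(1+\|S\|)^{-(n-1)/2}$, which is integrable on $\RR^3$. So $(Z^0_{11},Z^0_{22},Z^0_{12})$ has a continuous density $p$ that decays faster than any power. By rotation invariance of $(U_k,V_k)$, $p$ depends only on the eigenvalues of its matrix argument. Define $G$ on $[1,\infty)$ by
\[
G(\cosh x):=2\int_0^\infty t^2\,p\big(\diag(te^x,te^{-x})\big)\,dt.
\]
Part (a) of the next lemma is a form of the separation of shape and orientation in \cite[Theorems 1 and 9]{Pillai}. We derive it in the coordinates that we need.

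\begin{lemma}\label{lm:rep}
\textup{(a)} Let $\Lambda(x):=\sqrt{\cosh x\,(\cosh x+r\sinh x)}$ and $\vartheta:=\frac12(1-r\tanh(x+\zeta))\in(0,1)$. Then $F_n$ has density
\begin{equation}\label{eq:rep}
f_n(x)=\sqrt2\,\Lambda(x)\int_0^\infty\frac{G((1+y)\cosh x)}{\sqrt{y(1+\vartheta y)}}\,dy.
\end{equation}
\textup{(b)} For all real $x$, $\int_{2\cosh x}^\infty G(a)\,da\le M(x)\cosh x$.
\end{lemma}
\begin{proof}
(a) Since $\theta_n$ is scale invariant, we may replace $\Gamma$ in \eqref{eq:Z} by $\Gamma_1:=\Gamma\cosh\zeta$, which has determinant $1$. Then $Z$ has density $p(\Gamma_1^{-1/2}Z\Gamma_1^{-1/2})$. Use the coordinates
\[
Z_{11}=te^u\cosh z,\qquad Z_{22}=te^{-u}\cosh z,\qquad Z_{12}=t\sinh z,
\]
in which $\theta_n=\tanh z$ and the volume element is $2t^2\cosh z\,dt\,du\,dz$. Put $x=z-\zeta$, so that $\vartheta=\cosh x/(2\cosh z\cosh\zeta)$. The matrix $\Gamma_1^{-1}Z/t$ has determinant $1$ and half-trace
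\[
\cosh\zeta\cosh z\cosh u-\sinh\zeta\sinh z=(1+y)\cosh x,\qquad y:=\vartheta^{-1}\sinh^2(u/2).
\]
Integrating out $t$ gives $f_n(x)=2\cosh z\int_0^\infty G((1+y)\cosh x)\,du$. This is \eqref{eq:rep}, because $du=\sqrt\vartheta\,dy/\sqrt{y(1+\vartheta y)}$ and $2\sqrt\vartheta\cosh z=\sqrt2\,\Lambda(x)$.

(b) We may assume $x\ge0$. Write the diagonal entries of $Z^0$ as $t(\cosh\rho\pm\sinh\rho\cos\phi)$ and the off-diagonal entry as $t\sinh\rho\sin\phi$. The volume element is $2t^2\sinh\rho\,dt\,d\rho\,d\phi$, so $(\cosh\rho,\phi)$ has density $G(a)$ on $[1,\infty)\times(-\pi,\pi]$. The event $\{\cosh\rho\ge2\cosh x,\ |\phi|\le1/(2\cosh x)\}$ therefore has probability $(\cosh x)^{-1}\int_{2\cosh x}^\infty G$. On this event,
\[
\tanh\rho\cos\phi\ge1-\frac1{4\cosh^2x}\ge\tanh x.
\]
This means $Z^0_{11}\ge e^{2x}Z^0_{22}$, and so $s(-x)Z^0_{11}+s(x)Z^0_{22}\le0$ by \eqref{eq:s}. By Markov's inequality the probability is at most $M(x)$.
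\end{proof}

The next proposition is the main estimate of the paper.

\begin{proposition}\label{prop:G}
We have $G(\cosh x)\simeq\dfrac N{2\pi}M(x)$.
\end{proposition}
\begin{proof}
The proof occupies Appendix C.
\end{proof}

\subsection{The density.}

\begin{theorem}\label{thm:density}
There are absolute constants $C$ and $N_0$ such that, for all $n$, all $\alpha,r\in(-1,1)$ and all $x\in\RR$ with $N_x\ge N_0$,
\[
\left|\frac{f_n(x)}{\sqrt{N/(2\pi)}\,A(x)e^{-nI(x)}}-1\right|\le\frac C{N_x}.
\]
More precisely, $f_n(x)\simeq\sqrt{N/(2\pi)}\,A(x)e^{-nI(x)}$.
\end{theorem}
\begin{proof}
Write $W=W(x)$ and $W_2:=\sum_kv_k^2\le W$. By Lemma \ref{lm:MW}(b), $W\ge N^2/(2N_x)\ge N/2$. For $y\ge0$, define $x_y\ge0$ by $\cosh x_y=(1+y)\cosh x$. By Lemma \ref{lm:rep}(b) at $x_1$ and by \eqref{eq:ratio}, the range $y\ge3$ contributes to the integral in \eqref{eq:rep} at most
\begin{equation}\label{eq:far}
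\frac1{\cosh x}\int_{4\cosh x}^\infty G\le2M(x_1)\le2^{1-W}M(x)=O(N^{-2})\,\frac{NM(x)}{\sqrt W}.
\end{equation}

Now let $0\le y\le3$. Then $N_{x_y}\ge N_x/4$ and $\tanh^2x_y\le\tanh^2x+2y$. Proposition \ref{prop:G} gives
\begin{equation}\label{eq:near}
G((1+y)\cosh x)=\frac N{2\pi}M(x_y)\left(1+e_n+O\Big(\frac{\tanh^2x+y}{N_x}+\frac1{N^2}\Big)\right).
\end{equation}
By \eqref{eq:ratio}, $\ln(M(x_y)/M(x))$ is at most $-Wy/4$ and equals $-Wy+(W_2-W/2)y^2+O(Wy^3)$. We apply the inequality $|e^a-e^b(1+a-b)|\le(a-b)^2e^{\max(a,b)}$ with $b=-Wy$ and obtain
\[
\frac{M(x_y)}{M(x)\sqrt{1+\vartheta y}}
=e^{-Wy}\Big(1+\big(W_2-\tfrac W2\big)y^2-\tfrac\vartheta2y\Big)+O\Big((y^2+Wy^3+W^2y^4)e^{-Wy/4}\Big).
\]
Consequently,
\begin{equation}\label{eq:laplace}
\int_0^3\frac{M(x_y)\,dy}{\sqrt{y(1+\vartheta y)}}
=M(x)\sqrt{\frac\pi W}\left[1+\frac{3(2W_2-W)}{8W^2}-\frac\vartheta{4W}+O(N^{-2})\right].
\end{equation}
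The bracket is $1+O(1/N)$. For $|x|\le1$, we have $w_k\le v_k\le w_k\cosh^2x$ and $\vartheta=\frac12+O(r^2+x^2)$, so the bracket differs from its value at $x=r=0$ by $O((r^2+x^2)/N+N^{-2})$. Hence the bracket is $\simeq1$. The term $y/N_x$ in \eqref{eq:near} causes a relative error $O(1/(WN_x))=O(N^{-2})$.

Combining \eqref{eq:rep}--\eqref{eq:laplace} with Lemma \ref{lm:MW}(b), we find
\[
f_n(x)\simeq\frac{N\Lambda(x)M(x)}{\sqrt{2\pi W}}\simeq\sqrt{\frac{N_x}{2\pi}}\,\Lambda(x)M(x).
\]
The theorem now follows from Lemma \ref{lm:MW}(a).
\end{proof}

We shall also need a cruder bound that makes no assumption on $N_x$.

\begin{lemma}\label{lm:fartail}
For $N\ge N_0$ and $x\ge0$,
\[
\int_{x+2}^\infty e^{4(t-x)}f_n(t)\,dt\le C\Lambda(x)M(x)e^{-W(x)/3}.
\]
In particular, $\int_{|t|\ge2}e^{4|t|}f_n(t)\,dt\le Ce^{-N/3}$.
\end{lemma}
\begin{proof}
Let $b\ge2$. For $\rho>t\ge b$ we have $\cosh\rho-\cosh t\ge(\rho-t)\sinh b$. Also $|(\ln\Lambda)'|\le1$. So \eqref{eq:rep} and Fubini's theorem give
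\[
\int_b^{b+1}f_n\le C\Lambda(b)\int_b^{b+1}\!\!\int_{\cosh t}^\infty\frac{G(a)\,da\,dt}{\sqrt{\cosh t\,(a-\cosh t)}}
\le\frac{C\Lambda(b)}{\sinh b}\int_{\cosh b}^\infty G\le C\Lambda(b)M(b-1).
\]
The last step uses $\cosh b\ge2\cosh(b-1)$ and Lemma \ref{lm:rep}(b). Take $b=x+1+j$ with $j\ge1$. Since $\cosh(x+j)/\cosh x\ge\cosh j\ge e^{2j/5}$, \eqref{eq:ratio} gives $M(x+j)\le M(x)e^{-2jW(x)/5}$. The integral in the lemma is thus at most $C\Lambda(x)M(x)\sum_{j\ge1}e^{5j-2jW(x)/5}$, and $W(x)\ge N-6$. This proves the first claim. For the second, take $x=0$ and note that replacing $r$ by $-r$ turns the law of $F_n$ into that of $-F_n$.
\end{proof}

\section{Convergence rate of $T_n$.}\label{sec:rate}
Throughout this section,
\[
\epsilon_n:=\frac{|r|}{\sqrt N}+\frac1N,\qquad
\Pi:=-\frac r{\sqrt N}\Big(H_3+\frac12H_1\Big)+\frac{(15\delta^2-2\delta-9)H_2-(3-\delta^2)H_4}{8N}.
\]
We first expand the density of $T_n$, and then read off the three distances.

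\subsection{An Edgeworth expansion.}

\begin{theorem}\label{thm:edgeworth}
For $N\ge N_0$, the density $g_n$ of $T_n$ satisfies
\[
\int_\RR(1+t^2)\,\big|g_n(t)-\varphi(t)(1+\Pi(t))\big|\,dt\le C\epsilon_n^2.
\]
\end{theorem}
\begin{proof}
The addition formula for $\tanh$ gives $T_n=\sqrt N\tanh F_n/(1+r\tanh F_n)$. Hence $|T_n|\le\sqrt Ne^{|F_n|}\sinh|F_n|$. In particular $1+T_n^2\le2Ne^{4|F_n|}$, and $|T_n|>N^{1/6}$ forces $|F_n|\ge cN^{-1/3}$. For $|x|\le2$, Theorem \ref{thm:density} and \eqref{eq:Iprime} give $f_n(x)\le C\sqrt Ne^{-cNx^2}$. Together with Lemma \ref{lm:fartail}, this shows that
\begin{equation}\label{eq:outer}
\int_{|t|>N^{1/6}}(1+t^2)\big(g_n+\varphi+\varphi|\Pi|\big)\,dt=O(N^{-2}).
\end{equation}

Let $|t|\le N^{1/6}$ and $u:=t/\sqrt N$. The corresponding value $x$ of $F_n$ satisfies $y:=\tanh x=u/(1-ru)$. Thus $dx/dt=N^{-1/2}(1-ru)^{-2}\cosh^2x$ and $\cosh x+r\sinh x=\cosh x/(1-ru)$. By Theorem \ref{thm:density},
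\[
\sqrt{2\pi}\,g_n(t)=(1-ru)^{-5/2}\,\frac{(\cosh x\cosh\tau)^{5/2}}{\cosh\frac{x+\tau}2}\,e^{-nI(x)}\Big(1+e_n+O\big(\epsilon_n^2(1+t^2)\big)\Big).
\]
The logarithm of the fraction is $\frac18(9-2\delta+9\delta^2)y^2+O(y^4)$. By \eqref{eq:Iprime}, for $|y|\le1/2$,
\begin{equation}\label{eq:Iexp}
nI(x)=N\int_1^{\cosh x}\frac{da}{\sqrt{1+\delta^2(a^2-1)}}=N\left(\frac{y^2}2+\frac{3-\delta^2}8y^4+O(y^6)\right).
\end{equation}
Inserting $y^2=u^2(1+2ru+O(r^2u^2))$, we obtain
\[
\ln\frac{g_n(t)}{\varphi(t)}=\frac r{\sqrt N}\Big(\frac52t-t^3\Big)+\frac{(9-2\delta+9\delta^2)t^2-(3-\delta^2)t^4}{8N}+e_n+O\big(\epsilon_n^2(1+t^6)\big).
\]
The right-hand side is bounded for $|t|\le N^{1/6}$. Its explicit terms add up to $\Pi(t)+e_n'$, where $e_n'=O(1/N)$ does not depend on $t$. Therefore
\[
g_n(t)=\varphi(t)\Big(1+\Pi(t)+e_n'+O\big(\epsilon_n^2(1+t^{12})\big)\Big),\qquad|t|\le N^{1/6}.
\]
Both $g_n$ and $\varphi(1+\Pi)$ have integral $1$. With \eqref{eq:outer}, this forces $e_n'=O(\epsilon_n^2)$, and the theorem follows.
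\end{proof}

\subsection{Kolmogorov, Wasserstein and total variation distance.}
Since $(H_j\varphi)'=-H_{j+1}\varphi$,
\[
\Psi(t):=\int_{-\infty}^t\varphi\,\Pi=\varphi(t)\left[\frac r{\sqrt N}\Big(t^2-\frac12\Big)+\frac{(3-\delta^2)t^3+(2\delta-12\delta^2)t}{8N}\right].
\]

\begin{theorem}\label{thm:rate}
Let $d_{Kol},d_W,d_{TV}$ be the distances between the law of $T_n$ and $\mathcal N(0,1)$, and let $d$ be any one of them. There are absolute constants $c,C,N_0>0$ such that the following holds for all $n\ge3$ and all $\alpha,r\in(-1,1)$.
\begin{itemize}
\item[\textup{(a)}] If $N\ge N_0$, then $c\,\epsilon_n\le d\le C\epsilon_n$. Moreover,
\[
d_{Kol}=\sup|\Psi|+O(\epsilon_n^2),\quad d_W=\int|\Psi|+O(\epsilon_n^2),\quad d_{TV}=\frac12\int\varphi|\Pi|+O(\epsilon_n^2).
\]
\item[\textup{(b)}] If $N<N_0$, then $d\ge c$.
\end{itemize}
In particular, along any sequence $(\alpha_n,r_n)$, $T_n$ converges in law to $\mathcal N(0,1)$ if and only if $n(1-|\alpha_n|)\to\infty$.
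\end{theorem}
\begin{proof}
The function $h:=g_n-\varphi(1+\Pi)$ has integral zero. Hence $\int_{-\infty}^th$ has supremum norm at most $\int|h|$ and $L^1$ norm at most $\int|t\,h(t)|\,dt$. The three expansions now follow from Theorem \ref{thm:edgeworth}.

Each leading term, viewed as a function of $\Pi$, is a fixed norm on the span of $H_1,\dots,H_4$. It is therefore comparable to the largest absolute value of a coefficient of $\Pi$. All four coefficients are $O(\epsilon_n)$. Those of $H_3$ and $H_4$ have absolute values $|r|/\sqrt N$ and at least $1/(4N)$. So each leading term is comparable to $\epsilon_n$, and it dominates the remainder once $N_0$ is large. This proves (a).

For (b), we may assume $r\ge0$ by symmetry. Then $\theta_n\le1$ gives $T_n\le\sqrt{N_0}$. Hence $d_{TV}\ge d_{Kol}\ge\bPhi(\sqrt{N_0})$ and $d_W\ge\int_{\sqrt{N_0}}^\infty\bPhi$. The last assertion holds because $N/2\le n(1-|\alpha|)\le N$.
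\end{proof}

\subsection{Numerics.}
The leading terms in Theorem \ref{thm:rate} are elementary. If $r=\alpha=0$, then
\[
n\,d_W\to\frac{3+4e^{-5/2}}{2\sqrt{2\pi}}\approx0.664.
\]
To leading order, a Wasserstein error of $1\%$ is then reached with about $70$ observations, whereas the rate $n^{-1/2}$ suggests $10{,}000$ \cite[Section 4.4]{EH}. If $r=0$, $|\alpha_n|\to1$ and $N\to\infty$, then
\[
Nd_W\to\frac34\sqrt{\frac2\pi}\approx0.598,\qquad Nd_{Kol}\to\frac{9\sqrt3\,e^{-3/2}}{8\sqrt{2\pi}}\approx0.173.
\]
If $r\ne0$ is fixed and $N\to\infty$, then $\sqrt N\,d_{Kol}\to\sqrt{2/\pi}\,e^{-5/4}|r|$.

For $r=0$, Theorem \ref{thm:edgeworth} also gives
\[
\EE\big[n\theta_n^2\big]=\frac1\delta\left(1+\frac{15\delta^2-2\delta-9}{4N}+O(N^{-2})\right).
\]
At $\alpha=0.1$ the explicit terms equal $1.020202+0.898072/n$. This is within $10^{-4}$ of every entry with $n\ge100$ in \cite[Table 1]{EH}, which was computed by numerical integration.

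\section{Size and power for a test of independence.}\label{sec:power}
Consider the test that rejects $H_0:r=0$ when $\sqrt N|\theta_n|>t_*$. A bound in Kolmogorov distance says little about its error probabilities once they are small. We therefore approximate the tails of $F_n$ with relative error.

\subsection{Tail probabilities.}
For $x>0$, put
\[
u(x):=\sqrt{2nI(x)},\qquad K(x):=\frac{\sqrt{2\delta I(x)}}{\tanh\tau},\qquad B(x):=A(x)K(x),
\]
with $u(0)=0$ and $K(0)=B(0)=1$ by continuity. By \eqref{eq:Iprime}, the approximation in Theorem \ref{thm:density} equals $B(x)\varphi(u(x))u'(x)$.

\begin{lemma}\label{lm:B}
Let $x>0$ and $L:=\cosh x/\cosh\tau\ge1$. Then
\[
|(\ln B)'(x)|\le C(|r|+\tanh x),\qquad K^{-2}\le L,\qquad u/K\le\sqrt N\,L.
\]
\end{lemma}
\begin{proof}
Integrating \eqref{eq:Iprime} gives $\delta(\cosh x-1)/\cosh\tau\le I\le\delta(\cosh x-1)$. Hence $K^{-2}\le(\cosh x+1)/(2\cosh\tau)\le L$. Also $u/K=\sqrt N\sinh x/\cosh\tau\le\sqrt NL$. Next,
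\[
(\ln K)'=\frac{I'}{2I}-\frac{\coth x}{\cosh^2\tau},\qquad
\frac{\coth(x/2)}{2\cosh\tau}\le\frac{I'}{2I}\le\frac{\coth(x/2)}2.
\]
The two terms in this difference are both $1/x+O(x)$ for $x\le1$, and both $O(1)$ for $x\ge1$. Finally,
\[
(\ln A)'=\tfrac12\tanh(x+\zeta)+\tfrac52\tau'\tanh\tau-\tfrac{1+\tau'}2\tanh\tfrac{x+\tau}2=O(|r|+\tanh x).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:tail}
For all $n$, all $\alpha,r\in(-1,1)$ and all $x\ge0$ with $N_x\ge N_0$,
\[
\PP(F_n>x)=B(x)\,\bPhi\Big(\sqrt{2nI(x)}\Big)\left(1+O\Big(\frac{|r|}{\sqrt N}+\frac1{N_x}\Big)\right).
\]
The same formula holds for $\PP(F_n<-x)$ with $r$ replaced by $-r$ in $B$.
\end{theorem}
\begin{proof}
Let $R\ge0$ be a random variable with $\PP(R>h)=\bPhi(u(x+h))/\bPhi(u(x))$. The function $\bPhi/\varphi$ is decreasing, so \eqref{eq:Iprime} gives, for $0\le h\le2$,
\begin{equation}\label{eq:overshoot}
\PP(R>h)\le e^{-n(I(x+h)-I(x))}\le e^{-cNh(h+\tanh x)}.
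\end{equation}
In this range $N_{x+h}\ge e^{-2}N_x$. By Theorem \ref{thm:density},
\[
\int_x^{x+2}f_n=\bPhi(u(x))\;\EE\big[B(x+R);R\le2\big]\,\big(1+O(1/N_x)\big).
\]
On $\{R\le2\}$, Lemma \ref{lm:B} gives $|B(x+R)/B(x)-1|\le C(|r|+\tanh x+R)R$. By \eqref{eq:overshoot}, the expectations of $R$, $R\tanh x$ and $R^2$ over this event are $O(N^{-1/2})$, $O(N^{-1})$ and $O(N^{-1})$, and $\PP(R>2)\le e^{-cN}$. Thus $\int_x^{x+2}f_n$ has the asserted form.

It remains to bound the integral over $(x+2,\infty)$. Lemma \ref{lm:MW} gives $\Lambda M\le C\sqrt L\,Ae^{-nI}$ and $W\ge NL-6$. Also $\bPhi(u)\ge ce^{-nI}/(1+u)$. By Lemmas \ref{lm:fartail} and \ref{lm:B},
\[
\frac{\int_{x+2}^\infty f_n}{B(x)\bPhi(u(x))}\le C\sqrt L\;\frac{1+u}K\,e^{-NL/3}\le C(NL)^{3/2}e^{-NL/3}=O(1/N).
\]
The lower tail follows by symmetry.
\end{proof}

\subsection{Size and power.}

\begin{corollary}
Let $r=0$, $N\ge N_0$ and $0\le t\le\sqrt N/2$. Then
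\[
\ln\frac{\PP(\sqrt N|\theta_n|>t)}{2\bPhi(t)}=-\frac{(3-\delta^2)t^4}{8N}+O\left(\frac{1+t^2}N+\frac{t^6}{N^2}\right).
\]
In particular, if $N\to\infty$ and $t=o(\sqrt N)$, the ratio of the true size to the nominal size tends to $1$ exactly when $t=o(N^{1/4})$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:tail} with $\tanh x=t/\sqrt N$. Lemma \ref{lm:B} gives $\ln B(x)=O(t^2/N)$. By \eqref{eq:Iprime} and \eqref{eq:Iexp}, $t\le u(x)\le t(1+Ct^2/N)$. The Mills ratio $m=\bPhi/\varphi$ decreases while $t\,m(t)$ increases, so $\ln(m(u)/m(t))=O(t^2/N)$. Finally, \eqref{eq:Iexp} evaluates $\ln(\varphi(u)/\varphi(t))=t^2/2-nI(x)$.
\end{proof}

In \cite[Section 5.2]{EH}, the probability of a type II error is bounded by $O_{\alpha,r}(\sqrt{\ln n/n})$. It is in fact exponentially small in $N$, with the following asymptotics.

\begin{corollary}
Fix $r\ne0$ and $t_*>0$. Let $x_\pm:=|\zeta|\pm\artanh(t_*/\sqrt N)$, and let $B_-$ be the function $B$ with $r$ replaced by $-|r|$. As $N\to\infty$, uniformly in $\alpha$,
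\[
\PP\big(\sqrt N|\theta_n|\le t_*\big)=B_-(x_-)\,\bPhi\Big(\sqrt{2nI(x_-)}\Big)\Big(1+O_{r,t_*}(N^{-1/2})\Big).
\]
The logarithm of this probability is
\[
-n\ln\frac{\delta+\sqrt{1-(1-\delta^2)r^2}}{(1+\delta)\sqrt{1-r^2}}+O_{r,t_*}(\sqrt N).
\]
\end{corollary}
\begin{proof}
By symmetry we may take $r<0$. The probability is then $\PP(F_n>x_-)-\PP(F_n>x_+)$, and Theorem \ref{thm:tail} applies to both terms. By \eqref{eq:overshoot} and Lemma \ref{lm:B}, the ratio of the second term to the first is exponentially small in $\sqrt N$. For the last claim, use $\ln B_-(x_-)=O_r(1)$ and $0\le nI'(x)\le N\sinh x$, and evaluate $I(\zeta)$ from \eqref{eq:IA}.
\end{proof}

\section{Appendix A}
Here we prove Lemma \ref{lm:MW}(a). A closed form for $D$ appears in \cite[Lemma 2]{EH}. We use the same splitting into a tridiagonal matrix and a matrix of rank one, but derive a factorized formula that is suited to uniform estimates.

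\subsection{A formula for $D(s)$}
Fix $s>-1/\lambda_*$ and put
\[
a:=(1-\alpha)^2,\qquad\varrho:=\frac\alpha\gamma\in(-1,1),\qquad\beta:=\frac{\alpha-\varrho}{1-\alpha\varrho}\in(-1,1).
\]
Then $1+\alpha^2+s=\gamma(1+\varrho^2)$, $\sqrt\Delta=\gamma(1-\varrho^2)$ and $s\varrho=(\alpha-\varrho)(1-\alpha\varrho)$. The matrix determinant lemma gives
\[
D(s)=\det(Q+s\,\Id)\Big(1-\frac sn\sum_{j=1}^ny_j\Big),\qquad y:=(Q+s\,\Id)^{-1}\mathbf 1.
\]
The lower right $j\times j$ minors $q_j$ of $Q+s\,\Id$ satisfy $q_j=(1+\alpha^2+s)q_{j-1}-\alpha^2q_{j-2}$, with $q_0=1$ and $q_1=1+s$. The characteristic roots are $\gamma$ and $\gamma\varrho^2$, so
\[
\det(Q+s\,\Id)=\gamma^n\,\frac{1-\alpha\varrho}{1-\varrho^2}\,(1+\beta\varrho^{2n+1}).
\]
The vector $y$ solves $(1+\alpha^2+s)y_j-\alpha y_{j-1}-\alpha y_{j+1}=1$, with $y_0=0$ and $y_{n+1}=\alpha y_n$. Hence $(a+s)y_j=1-c_1\varrho^j-c_2\varrho^{n+1-j}$, where
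\[
c_1=\frac{1-\eta\varrho^{n+1}}{1+\beta\varrho^{2n+1}},\qquad c_2=\frac{\eta+\beta\varrho^n}{1+\beta\varrho^{2n+1}},\qquad\eta:=\frac{1-\alpha}{1-\alpha\varrho}.
\]
Summing over $j$,
\[
1-\frac sn\sum_jy_j=\frac a{a+s}\left(1+\frac{s\varrho\,(1-\varrho^n)}{na(1-\varrho)}(c_1+c_2)\right).
\]
Let
\[
b_1:=\frac1{1-\alpha}-\frac1{1-\varrho},\qquad b_2:=\frac{\alpha(\alpha-\varrho)}{(1-\alpha)^2}.
\]
Then $s\varrho/(a(1-\varrho))=b_1+b_2$ and $(b_1+b_2)\eta=b_1$. We arrive at
\begin{align}
D(s)&=\gamma^n\,\frac{1-\alpha\varrho}{1-\varrho^2}\,\frac a{a+s}\,E,\label{eq:D}\\
E&:=1+\beta\varrho^{2n+1}+\frac{1-\varrho^n}n\Big[(b_1+b_2)(1+\beta\varrho^n)+b_1(1-\varrho^{n+1})\Big].\notag
\end{align}

\subsection{Proof of Lemma \ref{lm:MW}(a)}
Take $s=s(x)$ and regard all quantities as functions of $x$. By \eqref{eq:gamma},
\[
\frac{1-\alpha\varrho}{1-\varrho^2}=\frac{\gamma-\alpha^2}{\sqrt\Delta}=\frac{e^{-x}+e^\tau}{2\cosh\tau}.
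\]
The product of the values of this expression at $x$ and $-x$ is $\cosh^2\frac{x+\tau}2/\cosh^2\tau$. By \eqref{eq:w} with $\lambda=1/a$, the corresponding product for $a/(a+s)$ is $\cosh^{-2}\tau$. So \eqref{eq:M} and \eqref{eq:D} give the exact formula
\begin{equation}\label{eq:Mexact}
M(x)=\frac{e^{-nI(x)}\cosh^2\tau}{\cosh\frac{x+\tau}2}\,\big(E(x)E(-x)\big)^{-1/2}.
\end{equation}

We now estimate $E$. First,
\[
\frac1{1-|\varrho|}\le\frac2{1-\varrho^2}=\frac{2\gamma}{\sqrt\Delta}=\frac{e^{-x}+\delta e^\tau}{\delta\cosh\tau}\le\frac{4\cosh x}{\delta\cosh\tau}=\frac{4n}{N_x}.
\]
Hence $|\varrho|^n\le e^{-N_x/4}$. Since $1/(1-\alpha)\le2/\delta\le2n/N_x$, we also get $b_1=O(n/N_x)$. Next, $e^{-x}+e^\tau\ge e^{|\tau|}$, so
\[
|\alpha-\varrho|=\frac{|\alpha s|}{\gamma-\alpha^2}=\frac{2|\alpha\sinh\tau|}{e^{-x}+e^\tau}\le2|\tanh\tau|\le\frac{2\delta^2n}{N_x}.
\]
This gives $b_2=O(n/N_x)$. With $b:=2b_1+b_2$, we conclude that for $N_x\ge N_0$,
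\[
E(x)=1+\frac{b(x)}n+O(e^{-N_x/4})=1+O(1/N_x).
\]
In view of \eqref{eq:Mexact}, this is condition (i) of Remark \ref{rem:criterion}.

For $x\in\DD$, \eqref{eq:gamma} gives $\gamma-1=O(\delta|x|)$, so $\alpha-\varrho=O(\delta|x|)$. If $x_0$ is small, then $|1-\varrho|\ge\delta/4$. Thus $b$ is holomorphic and $O(1/\delta)$ on $\DD$. Condition (ii) therefore holds with $\Xi(x)=[(1+b(x)/n)(1+b(-x)/n)]^{-1/2}$. \qed

\section{Appendix B}
This appendix contains two applications of Lemma \ref{lm:sums}.

\subsection{Proof of Lemma \ref{lm:MW}(b)}
Let $v(\lambda):=w(\lambda)\cosh^2x/(1+w(\lambda)\sinh^2x)$. By \eqref{eq:szego}, \eqref{eq:gamma} and \eqref{eq:w}, $\langle\ln(1+w\sinh^2x)\rangle=2I(x)$. Differentiating in $x$ gives
\[
n\langle v\rangle=\frac{N\cosh x}{\cosh\tau}=\frac{N^2}{N_x}.
\]
For real $x$, the function $v$ is unimodal on $[0,\lambda_*]$ with values in $[0,1]$, so its total variation is at most $2$. Lemma \ref{lm:sums} yields $|W-N^2/N_x|\le6$, which implies condition (i) of Remark \ref{rem:criterion}. For $x\in\DD$, the formula for $\langle v\rangle$ persists by analytic continuation, and the total variation of $v$ is $O(1)$. So condition (ii) holds with $\Xi=W\cosh\tau/(N\cosh x)$. \qed

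\subsection{The tilted eigenvalues}
Put
\[
t_0:=\frac n{(1-\alpha^2)\cosh\tau},\qquad
\mu(\lambda):=\frac{e^{-x}\lambda}{t_0(1+s(-x)\lambda)},\qquad
\nu(\lambda):=\frac{e^x\lambda}{t_0(1+s(x)\lambda)},
\]
and $\mu_k:=\mu(\lambda_k)$, $\nu_k:=\nu(\lambda_k)$.

\begin{lemma}\label{lm:tilted}
For real $x$, we have $\mu_k+\nu_k\le4/N_x$ and $\mu_k\nu_k\le4/N^2$. Moreover, each of
\begin{equation}\label{eq:four}
\sum_k\mu_k,\qquad\sum_k\nu_k,\qquad\frac{N_x}2\sum_k(\mu_k^2+\nu_k^2),\qquad\frac{N^2}{N_x}\sum_k\mu_k\nu_k
\end{equation}
equals $1+O(1/N_x)$. For $x\in\DD$ and $N\ge1$, these four quantities are holomorphic and equal $1+O(1/N)$, while $|\mu_k|+|\nu_k|=O(1/N)$ and $\sum_k(|\mu_k|+|\nu_k|)=O(1)$.
\end{lemma}
\begin{proof}
For real $x$, the functions $\mu$ and $\nu$ are increasing and vanish at $0$. By \eqref{eq:s} and \eqref{eq:w},
\[
(\mu+\nu)(\lambda_*)=\frac{2\lambda_*\cosh x}{t_0\cosh^2\tau}=\frac{4\kappa\lambda_*}{N_x},\qquad
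(\mu\nu)(\lambda_*)=\frac{\lambda_*^2}{t_0^2\cosh^2\tau}=\frac{4\kappa^2\lambda_*^2}{N^2}.
\]
As $\kappa\lambda_*<1$, the two upper bounds follow. By \eqref{eq:szego} and \eqref{eq:gamma},
\[
n\langle\mu\rangle=n\langle\nu\rangle=1,\qquad
n\langle\mu^2\rangle=\frac{e^x-\delta\sinh\tau}{N\cosh\tau},\qquad
n\langle\nu^2\rangle=\frac{e^{-x}+\delta\sinh\tau}{N\cosh\tau}.
\]
Hence $n\langle\mu^2+\nu^2\rangle=2/N_x$. The identity $e^x\mu-e^{-x}\nu=2\kappa t_0\sinh(2x)\,\mu\nu$ gives $n\langle\mu\nu\rangle=1/(2\kappa t_0\cosh x)=N_x/N^2$ for $x\ne0$, and by continuity for $x=0$. Now apply Lemma \ref{lm:sums} to the increasing functions $\mu$, $\nu$, $\mu^2+\nu^2$ and $\mu\nu$. Their total variations are at most $4/N_x$, $4/N_x$, $16/N_x^2$ and $4/N^2$, which proves the claim about \eqref{eq:four}.

For $x\in\DD$ and $x_0$ small, we have $|s(\pm x)|\lambda_*\le1/2$. So $|\mu'|$ and $|\nu'|$ are $O((1-\alpha^2)/n)$, and $(1-\alpha^2)\lambda_*/n\le2/N$. The four total variations are then $O(1/N)$, $O(1/N)$, $O(N^{-2})$ and $O(N^{-2})$. The formulas for the averages persist by analytic continuation, and Lemma \ref{lm:sums} applies again. Finally, $|\mu_k|$ and $|\nu_k|$ are at most a constant times their values at $x=0$.
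\end{proof}

\section{Appendix C}
Here we prove Proposition \ref{prop:G}. Throughout, $N_x\ge N_0$ and $\varepsilon:=N_x^{-1/2}$.

\subsection{Change of measure}
Tilt the law of $Z^0$ by the density $M(x)^{-1}\exp\{-\frac12(s(-x)Z^0_{11}+s(x)Z^0_{22})\}$. Under the tilted law, $(e^{-x}Z^0_{11},e^xZ^0_{22},Z^0_{12})/t_0$ is distributed as
\[
(A_1,A_2,A_3):=\Big(\sum_k\mu_kU_k^2,\ \sum_k\nu_kV_k^2,\ \sum_k\sqrt{\mu_k\nu_k}\,U_kV_k\Big),
\]
where $g:=(U_1,\dots,U_{n-1},V_1,\dots,V_{n-1})^\intercal$ is standard Gaussian. This triple has a continuous, rapidly decreasing density $q$, by the argument given for $p$. By \eqref{eq:s}, the exponent of the tilt vanishes on the ray $\{\diag(te^x,te^{-x}):t>0\}$. Therefore
\begin{equation}\label{eq:Gq}
G(\cosh x)=2M(x)\int_0^\infty t^2q(t,t,0)\,dt.
\end{equation}

Let $m:=\frac12\sum_k(\mu_k+\nu_k)$, $\sigma_1^2:=2\sum_k(\mu_k^2+\nu_k^2)$ and $\sigma_2^2:=\sum_k\mu_k\nu_k$. Define symmetric matrices $S_0,S_1,S_2$ by
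\[
g^\intercal S_0g=\frac{A_1+A_2}{2m},\qquad g^\intercal S_1g=\frac{A_1-A_2}{\sigma_1},\qquad g^\intercal S_2g=\frac{A_3}{\sigma_2}.
\]
For $\omega\in\RR^2$, put $S:=\omega_1S_1+\omega_2S_2$. By construction, $S_0\ge0$, $\tr S_0=1$ and $\tr S^2=|\omega|^2/2$. With $\|\cdot\|$ the operator norm, Lemma \ref{lm:tilted} gives
\begin{equation}\label{eq:S}
\|S_0\|\le C\varepsilon^2,\qquad\|S\|+|\tr S|\le C\varepsilon|\omega|,\qquad\frac{2m^2}{N\sigma_1\sigma_2}=1+O(\varepsilon^2).
\end{equation}

Consider the finite measure $\EE[(g^\intercal S_0g)^2;\,(g^\intercal S_1g,g^\intercal S_2g)\in\cdot\,]$ on $\RR^2$. By the properties of $q$, it has a continuous density, whose value at the origin is $\sigma_1\sigma_2m^{-2}\int_0^\infty t^2q(t,t,0)\,dt$. With $R_h:=(\Id-2ihS)^{-1}$, its Fourier transform is
\[
\chi(\omega)=\EE\big[(g^\intercal S_0g)^2e^{ig^\intercal Sg}\big]=\det(\Id-2iS)^{-1/2}\Big[(\tr S_0R_1)^2+2\tr\big((S_0R_1)^2\big)\Big].
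\]
We show below that $\chi$ is integrable. Fourier inversion and \eqref{eq:Gq} then give
\begin{equation}\label{eq:Gchi}
\frac{G(\cosh x)}{NM(x)/(2\pi)}=\frac{2m^2}{N\sigma_1\sigma_2}\cdot\frac1{2\pi}\int_{\RR^2}\chi(\omega)\,d\omega.
\end{equation}

\subsection{Proof of Proposition \ref{prop:G}}
For real $t$, let
\[
\psi(t):=-\frac{\ln(1-2it)+2it}{2t^2}=-2\int_0^1\frac{v\,dv}{1-2itv}=-1-\frac{4i}3t+2t^2+O(|t|^3).
\]
Each derivative of $\psi$ is bounded on $\RR$, and $\operatorname{Re}\psi(t)=-\ln(1+4t^2)/(4t^2)$ increases with $|t|$. Let $z_j$ be the eigenvalues of $S$. For $h\in[-1,1]$, define
\[
\chi_h(\omega):=\exp\Big\{ih\tr S+\sum_jz_j^2\psi(hz_j)\Big\}\Big[(\tr S_0R_h)^2+2h^2\tr\big((S_0R_h)^2\big)\Big].
\]
Then $\chi_1=\chi$, $\chi_0(\omega)=e^{-|\omega|^2/2}$ and $\chi_{-h}(\omega)=\chi_h(-\omega)$.

We bound the derivatives of $\chi_h$ in $h$. If $N_0$ is large, \eqref{eq:S} gives $|z_j|\le|\omega|/10$. The modulus of the exponential factor is then at most
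\[
\exp\big\{\tfrac12|\omega|^2\operatorname{Re}\psi(|\omega|/10)\big\}=(1+|\omega|^2/25)^{-25/2}.
\]
For $1\le l\le4$, the $l$-th derivative of the exponent is $O(\varepsilon^l(1+|\omega|)^{l+2})$. Also $\|\partial_h^lR_h\|\le C(\varepsilon|\omega|)^l$ for $0\le l\le4$. For any matrices $R,R'$,
\[
|\tr S_0R|\le\|R\|,\qquad|\tr S_0RS_0R'|\le C\varepsilon^2\|R\|\|R'\|.
\]
So the $l$-th derivative of the square bracket is $O(\varepsilon^l(1+|\omega|)^l)$. Altogether,
\[
|\partial_h^l\chi_h(\omega)|\le C\varepsilon^l(1+|\omega|)^{3l-25},\qquad0\le l\le4.
\]
Hence $J(h):=(2\pi)^{-1}\int\chi_h\,d\omega$ is an even $C^4$ function with $J(0)=1$ and $|J^{(l)}|\le C\varepsilon^l$. By Taylor's formula, \eqref{eq:Gchi} becomes
\begin{equation}\label{eq:Xi}
\frac{G(\cosh x)}{NM(x)/(2\pi)}=\Xi(x)+O(N_x^{-2}),\qquad
\Xi(x):=\frac{2m^2}{N\sigma_1\sigma_2}\Big(1+\frac{J''(0)}2\Big)=1+O(1/N_x).
\end{equation}
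This is condition (i) of Remark \ref{rem:criterion}.

For condition (ii), we expand $\chi_h$ at $h=0$. With $L:=\tr S-\frac43\tr S^3$,
\begin{align*}
\frac{J''(0)}2=\frac1{2\pi}\int_{\RR^2}e^{-|\omega|^2/2}\Big[&2\tr S^4-\tfrac12L^2-4L\tr(S_0S)-4\big(\tr(S_0S)\big)^2\\
&-8\tr(S_0S^2)+2\tr S_0^2\Big]\,d\omega.
\end{align*}
By the second half of Lemma \ref{lm:tilted}, the functions $m$, $\sigma_1$ and $\sigma_2$ extend holomorphically to $\DD$ without zeros. The same holds for $\sqrt{\mu_k\nu_k}=\lambda_kt_0^{-1}(1+w_k\sinh^2x)^{-1/2}$. Thus the entries of $S_0,S_1,S_2$ extend, and the last display extends $\Xi$ to $\DD$.

The same lemma shows that on $\DD$ the bounds \eqref{eq:S} hold with $\varepsilon=N^{-1/2}$, the trace norm of $S_0$ is $O(1)$, and the Hilbert--Schmidt norm of $S$ is $O(|\omega|)$. Every term in the last square bracket is therefore $O(N^{-1}(1+|\omega|)^6)$, and $\Xi=1+O(1/N)$ on $\DD$.

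Finally, replacing a real $x$ by $-x$ interchanges $\mu_k$ and $\nu_k$. After $U_k$ and $V_k$ are also interchanged, the only effect is to change the sign of $S_1$, which leaves $J$ unchanged. So $\Xi$ is even on the real axis, and hence on $\DD$. Since $N_x\ge N/2$ for $|x|\le x_0$, \eqref{eq:Xi} gives condition (ii), and Proposition \ref{prop:G} follows. \qed

\end{document}
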